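\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,graphicx}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\Rej}{\operatorname{Rej}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}[1]{[\![#1]\!]}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\w}{\mathsf w}

\title{Approximate Stationary Nash Equilibria of Markov Congestion Games Require Exponential Time: An Accuracy Threshold for Scalable Learning with Applications to Job Scheduling}
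\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately stationary Nash equilibria (NE) of independent-resource Markov congestion games (IMCGs) can be learned with polynomial resources. These games have a short description but exponentially many states. They are Markov $\alpha$-potential games, with $\alpha$ proportional to the sensitivity $\delta$ of a resource to one unit of load. Known decentralized guarantees grow with the number of states and stop at an error floor that depends on $\delta$. We prove that a floor linear in $\delta$ is attainable and that any higher power of $\delta$ requires exponential time. For every fixed discount factor and every $\beta>0$, it is $\EXP$-hard to determine the first action of a stationary $\delta^{1+\beta}$-NE from one given initial state. This holds already for two users who each dispatch one job per step and share a single machine. Hence, \emph{without any complexity assumption}, no deterministic polynomial-time algorithm evaluates such an equilibrium. Unless $\EXP\subseteq\mathsf{P/poly}$, such equilibria cannot even be represented by policies of polynomial size. Unless $\EXP=\mathsf{BPP}$, no efficient learning algorithm has polynomially vanishing NE regret. The proof forces every approximate equilibrium to carry an error-corrected record of an exponentially long computation. Conversely, we give a decentralized single-trajectory algorithm with NE regret $O(\delta)+\widetilde O(1/T)$. Its floor is independent of the number of players, and its decaying term is polynomial in the description of the game and in a hitting time for individual resources.
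\end{abstract}

\section{Introduction}\label{sec:intro}

Potential structure is the main known reason why selfish learners can reach a Nash equilibrium (NE) efficiently. Static congestion games have an exact potential \cite{rosenthal}, so improvement steps lead to an additive approximate equilibrium in polynomial time. In scheduling and routing, however, today's load also changes tomorrow's condition of a resource. Independent-resource Markov congestion games (IMCGs) \cite{cui} model this effect by giving each resource its own Markov chain, controlled by its load. The exact potential is then lost. An approximate one survives, with an error proportional to the influence $\delta$ of one player on the transitions of one resource \cite{guo,etesami}.

Two obstacles separate this observation from a scalable learning theory. First, the global state lists the condition of every resource, so a method that stores or visits all states needs exponential time. Second, the guarantees obtained from an approximate potential do not tend to zero. One might hope to remove the first obstacle by function approximation, and the second by a finer use of the congestion structure. The single-agent case supports this hope, since at a fixed discount factor a near-optimal stationary policy can be evaluated by a short lookahead, however many states there are \cite{kmn}. We show that for two players it fails. Accuracy $O(\delta)$ can be learned in polynomial time, whereas accuracy $\delta^{1+\beta}$ is as hard as arbitrary exponential-time computation.

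\subsection{Related Literature}

{\bf Markov potential and Markov congestion games.} Tabular Markov potential games can be learned with polynomially many samples \cite{leonardos,song}. Guo et al.~\cite{guo} introduced the $\alpha$-potential relaxation and applied it to Markov congestion games. Cui et al.~\cite{cui} defined IMCGs and learned their finite-horizon version from polynomially many samples, by a centralized method that is not computationally efficient. Our starting point is the work of Etesami~\cite{etesami}, who showed that IMCGs are $\alpha$-potential with $\alpha=4nq\gamma\delta/(1-\gamma)^2$. Here $n$ is the number of players, $q$ bounds the number of resources in an action, and $\gamma$ is the discount factor. He obtained decentralized NE regret $\widetilde O(T^{-2/15})$ above a floor of order $\delta^{2/3}$, and proposed strategic job scheduling as an application. Both terms carry a coverage factor that grows with the number of global states (Remark~\ref{rem:coverage}). A sequel \cite{etesami2} improves the rate for general $\alpha$-potential games to $\widetilde O(T^{-1/5})$ and reduces the residual terms, but it still has a floor and a visitation assumption on every state.

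\smallskip
{\bf Complexity of stationary equilibria.} Approximate stationary equilibria of tabular stochastic games are $\PPAD$-hard at a constant discount factor \cite{dgz,jms}, including coarse correlated equilibria of single-controller games \cite{farina}. These are the closest lower bounds to ours, and we borrow their idea of using states as gates. As noted in \cite{dgz}, a gap measured from a fixed initial distribution allows a small fraction of the gates to fail. This links the problem to the PCP-for-$\PPAD$ conjecture \cite{bpr}, a proof of which has been announced \cite{openai}. We do not use that result. It concerns explicitly listed circuits, whereas we need an exponentially large circuit whose wiring is generated by independent resources. Note also that a tabular lower bound cannot exclude small equilibrium policies, since every tabular policy is small.

\smallskip
{\bf Large state spaces.} Papadimitriou and Tsitsiklis \cite{pt} proved that optimal control of closed queueing networks is $\EXP$-complete and that restless bandits are $\mathsf{PSPACE}$-hard. These results concern long-run objectives. At a fixed discount factor and inverse-polynomial accuracy, sparse sampling solves single-agent problems in quasi-polynomial time \cite{kmn}. Given a solver for matrix games, it also yields \emph{nonstationary} equilibria of two-player games in time independent of the number of states \cite{kms}. The hardness proved here therefore comes from stationarity combined with strategic interaction.

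\smallskip
{\bf Fixed points and error correction.} Embedding a long path in a Brouwer function is due to Hirsch, Papadimitriou, and Vavasis \cite{hpv}. Rubinstein \cite{rub16} ran the path through codewords, used a default motion far from the code, and made the function locally computable. We follow this plan, but need a construction that tolerates an inverse-polylogarithmic fraction of faults and uses only shifts of one coordinate. For this we alternate arithmetic on encoded data with error correction, as in Spielman's fault-tolerant computation \cite{spielman}. The ingredients are Shen's degree reduction \cite{shen}, the self-corrector of \cite{glrsw}, and the low-degree test of \cite{rs}. Averaging over thresholds to cope with indifferent players comes from \cite{dgp}.

\begin{table}[t]
\centering
\caption{Closest results, for a fixed discount factor and fixed $q$.}
\label{tab:comparison}
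\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\hline
Work & Games & Accuracy & Conclusion\\ \hline
Cui et al.~\cite{cui} & finite-horizon IMCG & vanishing & polynomially many samples; centralized; not efficient\\
Etesami \cite{etesami} & IMCG & floor $\propto\delta^{2/3}$ & decentralized; bound grows with the number of states\\
Daskalakis et al.~\cite{dgz} & tabular, turn-based & inverse polynomial & $\PPAD$-hard from an initial distribution\\ \hline
Theorem~\ref{thm:main} & two-user scheduling & $\delta^{1+\beta}$ & $\EXP$-hard from an initial state\\
Theorem~\ref{thm:upper} & IMCG & floor $O(\delta)$ & decentralized; polynomial time\\ \hline
\end{tabular}}
\end{table}

\subsection{Contributions}

Our results, which Table~\ref{tab:comparison} sets beside earlier work, are as follows.
\begin{enumerate}
\item \textbf{An unconditional exponential lower bound.} For two-user job scheduling with any fixed discount factor, it is $\EXP$-hard to decide where a user sends its first job in a stationary $\delta^{1+\beta}$-NE (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). All such equilibria give the same answer, so the hardness does not come from asking for a particular one. To our knowledge, no unconditional superpolynomial time lower bound was known for approximate equilibria of Markov games with a known model and a constant discount factor.

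\item \textbf{No compact policies and no efficient learning.} Unless $\EXP\subseteq\mathsf{P/poly}$, no polynomial-size policy class, such as neural networks of polynomial size and precision, contains such an equilibrium for every game. Unless $\EXP=\mathsf{BPP}$, the floor cannot be lowered to $\delta^{1+\beta}$ by any efficient learner, even a centralized one that knows the model. If time polynomial in the number of states is allowed, the problem is still $\PPAD$-hard with three machines (Corollary~\ref{cor:tabular}).

\item \textbf{Decentralized learning at the threshold.} The floor $2q\gamma\delta/(1-\gamma)^2$ can be reached along one trajectory in polynomial time, without visiting all global states (Theorem~\ref{thm:upper}). Thus the optimal exponent of $\delta$ is one.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} states the model. Section~\ref{sec:prelim} introduces table systems, the fixed-point problems through which our reduction passes. Section~\ref{sec:tables} shows that their approximate solutions perform exponential-time computation. Section~\ref{sec:game} embeds them in scheduling games and proves the main theorem. Section~\ref{sec:upper} gives the learning algorithm, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs of auxiliary lemmas.

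\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\clip{x}=\min\{1,\max\{0,x\}\}$, the latter applied entrywise to functions and tuples. The prime field $\F_p$ is identified with $\{0,\dots,p-1\}$, and $\mathbf e_j$ is the $j$th unit vector. For a function $f$ on a finite set, $\|f\|$ is the uniform average of $|f|$. For a tuple of functions, it is the sum of these averages. $\EXP$ is the class of languages decidable in deterministic time $2^{\poly}$. The letter $K$ denotes a polynomially bounded quantity, which may be enlarged a bounded number of times within an argument.

\section{General Model and Problem Formulation}\label{sec:model}

We use the discounted model of \cite{etesami}. An IMCG has players $[n]$ and a finite set $\mathcal E$ of resources. Resource $e$ has a finite set $\mathcal S_e$ of local states, and $\mathcal S=\prod_e\mathcal S_e$. An action $a_i\in\mathcal A_i$ is a set of at most $q$ resources, and the load $n_e(a)$ counts the players whose action contains $e$. Transitions and costs are
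\[
P(s'\mid s,a)=\prod_{e\in\mathcal E}P_e\big(s'_e\mid s_e,n_e(a)\big),\qquad c_i(s,a)=\sum_{e\in a_i}c_e\big(s_e,n_e(a)\big),
\]
where $c_e,c_i\in[0,1]$ and $c_e$ is nondecreasing in the load. If every action is a single resource, we speak of a \emph{scheduling game} with \emph{users} and \emph{machines}. A game is specified by its action sets and the rational tables $P_e$ and $c_e$. Its \emph{size} is $N=n+\sum_e|\mathcal S_e|+\sum_i|\mathcal A_i|$.

Fix a rational $\gamma\in(0,1)$. A stationary profile $\pi$ assigns to each player and state a distribution $\pi_i(\cdot\mid s)$ on $\mathcal A_i$, and the players randomize independently. Let $V_i^\pi(s)=\E_\pi[\sum_{t\ge0}\gamma^tc_i(S^t,A^t)\mid S^0=s]$.

\begin{definition}
The NE gap of $\pi$ from the state $s$ is
\[
\Gap(\pi;s)=\max_i\sup_{\pi_i'}\big[V_i^\pi(s)-V_i^{(\pi_i',\pi_{-i})}(s)\big],
\]
where $\pi'_i$ ranges over stationary policies. Given an initial state $s^0$, we call $\pi$ an $\epsilon$-NE if $\Gap(\pi;s^0)\le\epsilon$. The NE regret of a sequence of profiles is $\frac1T\sum_{t<T}\Gap(\pi^t;s^0)$.
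\end{definition}

A stationary profile with zero gap from every state always exists \cite{fink}.

\begin{definition}
The load sensitivity is $\delta=\max_{e,x,k}\|P_e(\cdot\mid x,k+1)-P_e(\cdot\mid x,k)\|_{\rm TV}$. The local hitting time $H_{\rm loc}$ is the supremum of $\E\min\{t\ge1:S^t_e=x\}$ over resources $e$, local states $x$, initial states, and history-dependent play.
\end{definition}

\begin{remark}\label{rem:coverage}
The analysis in \cite{etesami} assumes that each global state is visited within $H_{\rm cov}$ steps with probability at least $p_{\min}$, and its bounds contain the factor $\sqrt{H_{\rm cov}/p_{\min}}$. At most $H_{\rm cov}$ states are visited in that time, so $H_{\rm cov}/p_{\min}\ge\prod_e|\mathcal S_e|$. The quantity $H_{\rm loc}$ concerns one resource at a time and need not grow with their number.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

This section collects three tools. Their proofs are in Appendix~\ref{app:prelim}.

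\subsection{One-Step Regret}

Fix $\pi$. Let $\bar c_i(s,a_i)$ and $\bar Q_i(s,a_i)$ be the expected stage cost and total discounted cost of player $i$ when it plays $a_i$ once at $s$ and all other play follows $\pi$. Its \emph{one-step regret} is $R_i(s)=V_i^\pi(s)-\min_{a_i}\bar Q_i(s,a_i)\ge0$.

\begin{lemma}\label{lem:regret}
For every player $i$, state $s$, and actions $a,a'\in\mathcal A_i$:
\begin{enumerate}[(i)]
\item $\Gap(\pi;s)\le\max_{j,s'}R_j(s')/(1-\gamma)$.
\item If $\nu$ is a distribution and every joint action at $s$ has next-state law at least $\nu/2$, then $R_i(s)+\frac\gamma2\E_\nu R_i\le\Gap(\pi;s)$.
\item $|\bar Q_i(s,a)-\bar Q_i(s,a')-\bar c_i(s,a)+\bar c_i(s,a')|\le2q\gamma\delta/(1-\gamma)$.
\item $\pi_i(a\mid s)\,[\bar Q_i(s,a)-\bar Q_i(s,a')]\le R_i(s)$.
\end{enumerate}
\end{lemma}

\subsection{Table Systems}

Let $p$ be prime and $k\ge1$. A \emph{table} is a function $f:\F_p^k\to[0,1]$.

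\begin{definition}
A \emph{table system} has unknown tables $f_1,\dots,f_L$ and one equation for each $f_\ell$, of one of the forms
\[
\text{(A)}\ \ f_\ell(z)=\clip{b_\ell+\textstyle\sum_{\ell'}c_{\ell\ell'}f_{\ell'}(z)},\qquad
\text{(B)}\ \ f_\ell(z)=z_j/p,\qquad
\text{(C)}\ \ f_\ell(z)=f_{\ell'}(z+\mathbf e_j),
\]
with rational coefficients. Cyclic dependence is allowed. The size of the system is $p+k+L$ plus the magnitudes and bit lengths of all coefficients. An \emph{$\eta$-solution} is a choice of tables for which the two sides of each equation differ by at most $\eta$ in the norm $\|\cdot\|$.
\end{definition}

We always take $1/\eta$ to be an integer. An $\eta$-solution may violate each equation completely at an $\eta$-fraction of the $p^k$ addresses. This mirrors the freedom of an approximate equilibrium to play badly at a small fraction of the states.

For the rest of this section and in Section~\ref{sec:tables}, all objects are built from an input string $\w$. There, ``polynomial'' means bounded by a fixed polynomial in $|\w|$, \emph{independently of $\eta$}. Both $p$ and $k$ will be polynomial.

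\begin{definition}
A map $F$ between tuples of polynomially many tables is \emph{realizable} if, for some polynomial $K$, it is $K$-Lipschitz and the following holds. For every $\eta$, one can write in time $\poly(|\w|,1/\eta)$ a block of equations for new unknowns such that, whenever these equations hold to within $\eta$, the designated outputs are within $K\eta$ of $F$ applied to the inputs.
\end{definition}

Realizability is preserved by a bounded number of compositions, and by running polynomially many maps with a common bound $K$ in parallel. A longer composition may amplify errors exponentially, which is why we will need error correction.

\begin{lemma}\label{lem:toolbox}
The following maps are realizable.
\begin{enumerate}[(a)]
\item $\phi(b+\sum_\ell c_\ell f_\ell)$, where $\phi:\mathbb R\to[0,1]$ is continuous and piecewise linear. The number of pieces is polynomial, and the coefficients, breakpoints, values, and slopes are explicit rationals of polynomial magnitude and bit length.
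\item The pointwise minimum, maximum, and product of two tables.
\item Composition of a table with polynomially many shears $z\mapsto z+az_i\mathbf e_j$, where $i\ne j$ and $a\in\F_p$.
\item Averaging a table over any set of coordinates.
\item Replacing a table by its restriction to $z_j=a$, viewed as a table independent of $z_j$.
\end{enumerate}
\end{lemma}

\subsection{Correcting and Testing Polynomials}

Let $d$ be polynomial, choose a prime $p\in[100d,200d]$, and set
\[
k=2d,\qquad z=(x,h)\in\F_p^d\times\F_p^d,\qquad \xi_0=\frac1{4p^4},\qquad\theta=\frac1{100p^6}.
\]
A polynomial $P$ on $\F_p^d$ is \emph{low-degree} if its total degree is at most $2d$. We store it as the table $\enc P(x,h)=P(x)/p$. Let $a_i\in\{0,\dots,p-1\}$ be the residue of $(-1)^{i+1}\binom{2d+1}i$. Differences of order $2d+1$ annihilate low-degree polynomials, so for all $x$ and $h$,
\begin{equation}\label{eq:line}
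P(x)=\sum_{i=1}^{2d+1}a_iP(x+ih)\quad\text{in }\F_p.
\end{equation}
We use the converse due to Rubinfeld and Sudan \cite[Section~4]{rs}: \emph{if $p>4d$ and a function $\F_p^d\to\F_p$ violates \eqref{eq:line} for a fraction $\rho<1/(2(2d+2)^2)$ of the pairs $(x,h)$, then it agrees with a low-degree polynomial outside a fraction $2\rho$ of the points.}

\begin{lemma}\label{lem:cor}
There are realizable maps $\Cor$ and $\Rej$ from tables to tables with the following properties.
\begin{enumerate}[(i)]
\item If $P$ is low-degree and $\|U-\enc P\|\le\xi_0$, then $\Cor(U)=\enc P$.
\item $\Rej(U)$ is a constant, and it is zero if $U=\enc P$ with $P$ low-degree. If $\Rej(U)\le4\theta$, then $\|U-\enc P\|\le\xi_0$ for some low-degree $P$.
\end{enumerate}
\end{lemma}

\section{Exponential-Time Computation by Table Systems}\label{sec:tables}

In this section, we construct a table system whose approximate solutions all encode the complete run of a Turing machine. We first show that a short parallel program can be executed reliably on encoded data. We then arrange the partial runs of the machine along a path, and close a feedback loop whose only approximate fixed point is the end of that path. Throughout the section, $\approx$ means equality up to $K\eta$ in norm. At the end we choose $\eta=1/\poly(|\w|)$ so that $K\eta<\theta$ for each of the finitely many bounds $K$ that occur.

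\subsection{Fault-Tolerant Simulation}

A \emph{cube program} is a straight-line program whose values are functions $\{0,1\}^d\to\F_p$. It starts from an input $u$, the constants, and the coordinate functions. Each step forms a sum, a difference, a product, or a restriction $f|_{x_j=b}$ with $b\in\{0,1\}$. We write $\widehat u$ for the multilinear extension of $u$ to $\F_p^d$.

\begin{lemma}\label{lem:simulation}
For every cube program $\Pi$ of polynomial length, one can write in time $\poly(|\w|,1/\eta)$ a block of equations with the following property. Suppose that the equations hold to within $\eta$ and that the input table is within $\xi_0$ of $\enc P$, with $P$ low-degree. Then the output is $\approx\enc{\widehat{\Pi(u)}}$, where $u$ is the restriction of $P$ to $\{0,1\}^d$.
\end{lemma}

\begin{proof}
The operation $P\mapsto P|_{x_j=0}+x_j(P|_{x_j=1}-P|_{x_j=0})$ preserves the values on the cube and makes $P$ linear in $x_j$. Neither its result nor its intermediate values have larger total degree than $P$. Apply it for $j=1,\dots,d$ to the input and after every product in $\Pi$. This gives a polynomially long sequence of sums, differences, products, and restrictions in which all polynomials are low-degree, and which ends with $\widehat{\Pi(u)}$.

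Each step is performed on exact encodings by a realizable map. For restrictions, use Lemma~\ref{lem:toolbox}(e). For arithmetic, any function of $P(x)$ and $Q(x)$ is a function of the integer $p\enc P+p^2\enc Q$, and Lemma~\ref{lem:toolbox}(a) applies to its linear interpolation. Constants and coordinates are equations of types (A) and (B).

Apply $\Cor$ to the input and after every step, and let $K_0$ be a common bound for all these maps. We claim that each corrected table is within $K_0\eta$ of the intended encoding. If this holds for the arguments of a step, then the error of its output is at most $2K_0^2\eta+K_0\eta\le\xi_0$. By Lemma~\ref{lem:cor}(i), $\Cor$ maps this output exactly to the intended encoding, and its block adds an error of at most $K_0\eta$. The claim follows by induction.
\end{proof}

Let $\mathsf M$ be a fixed deterministic one-tape machine running in exponential time. Choose a polynomial $d_0\ge2$ such that on input $\w$ it halts within $t_*=2^{d_0}-1$ steps and uses fewer than $2^{d_0}$ cells. After halting, it repeats its configuration. Encode the content of a cell, including the state of the head if present, by a nonzero bit string of constant length. A time--space diagram is then a Boolean function on $\{0,1\}^d$ with $d=2d_0+O(1)$. For $0\le t\le t_*$, let $u_t$ be the diagram whose rows $0,\dots,t$ are the first $t+1$ configurations and whose later rows are zero. These functions are distinct. The next lemma is proved in Appendix~\ref{app:tables}.

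\begin{lemma}\label{lem:programs}
There is a cube program of polynomial length that maps every input to some $u_t$ and fixes each $u_t$. There are also such programs that map $u_t$ to $u_{\min\{t+1,t_*\}}$, to $u_{\max\{t-1,0\}}$, to the constant $t\bmod3$, and to the constant $\Acc(u_t)\in\{0,1\}$ that indicates whether an accepting state occurs in $u_t$.
\end{lemma}

\subsection{A Path of Codewords and Its Feedback Equation}

The main unknown is a tuple $X=(X_{\iota,a})$ of $3p$ tables, indexed by a \emph{slot} $\iota\in\{0,1,2\}$ and a value $a\in\F_p$. Define the tuple $v_t$ by
\[
(v_t)_{\iota,a}(x,h)=\one\{t\equiv\iota\ (\mathrm{mod}\ 3)\}\,\one\{\widehat u_t(x)=a\},
\]
so that $\|v_t\|=1$. Let $\Gamma(\tau)$ be the linear interpolation of $t\mapsto v_t$ on $[0,t_*]$, extended by $v_0$ on the left and by $v_{t_*}$ on the right.

Distinct multilinear polynomials agree on at most a fraction $d/p\le1/100$ of the points. Any five of the $\widehat u_t$ therefore take pairwise distinct values at nine tenths of the points. Hence
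\begin{equation}\label{eq:independent}
\Big\|\sum_tc_tv_t\Big\|\ge0.9\sum_t|c_t|\qquad\text{if at most five $c_t$ are nonzero}.
\end{equation}
The coefficient vectors of $\Gamma(\tau)$ and $\Gamma(\tau')$ have $\ell_1$-distance between $\min\{|\tau-\tau'|,1\}$ and $2|\tau-\tau'|$ when $\tau,\tau'\in[0,t_*]$. For such $\tau$ and $\tau'$,
\begin{equation}\label{eq:bilip}
0.9\min\{|\tau-\tau'|,1\}\le\|\Gamma(\tau)-\Gamma(\tau')\|\le2|\tau-\tau'|,
\end{equation}
and the upper bound holds on all of $\mathbb R$.

\paragraph{Decoders.} For each slot $\iota$, let $U_\iota$ be the output of a block that realizes
\[
X\longmapsto\Cor\Big(\clip{\textstyle\sum_a\frac ap\clip{4X_{\iota,a}}}\Big),
\]
and put $r_\iota=\Rej(U_\iota)$. Apply Lemma~\ref{lem:simulation} to $U_\iota$ with the programs of Lemma~\ref{lem:programs}, always running the first program first. This produces the encodings of a diagram, its predecessor, its successor, their indices modulo $3$, and its acceptance bit. By Lemma~\ref{lem:toolbox}(a,b), convert these to three tuples $D_\iota^-,D_\iota,D_\iota^+$ in the format of $v_t$, and a table $A_\iota$. We say that decoder $\iota$ \emph{returns} $t\in\{0,\dots,t_*\}$ if
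\[
D_\iota^-\approx\Gamma(t-1),\qquad D_\iota\approx\Gamma(t),\qquad D_\iota^+\approx\Gamma(t+1),\qquad A_\iota\approx\Acc(u_t).
\]
In every $\eta$-solution the decoders have two properties.
\begin{enumerate}[(D1)]
\item If $r_\iota\le4\theta$, then decoder $\iota$ returns some $t$.
\item If $\|X-\Gamma(\tau)\|\le4\theta$ with $\tau\in[0,t_*]$, and $t\equiv\iota$ satisfies $|\tau-t|\le3/4$, then decoder $\iota$ returns $t$ and $r_\iota\approx0$.
\end{enumerate}
Property (D1) follows from Lemmas~\ref{lem:cor}(ii), \ref{lem:simulation}, and \ref{lem:programs}. For (D2), slot $\iota$ of $\Gamma(\tau)$ holds $v_t$ with coefficient at least $1/4$. The argument of $\Cor$ is therefore within $16\theta\le\xi_0$ of $\enc{\widehat u_t}$, so $U_\iota\approx\enc{\widehat u_t}$.

\paragraph{Feedback.} We treat constant tables as numbers. Define the mass and the weight of a slot by
\[
\mu_\iota=\clip{\textstyle\sum_a\|X_{\iota,a}\|},\qquad w_\iota=\clip{\tfrac12+5(\mu_\iota-\max_{\iota'\ne\iota}\mu_{\iota'})}.
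\]
The displacement of $X$ from the decoded vertex, and the part of the path around that vertex, are estimated by
\begin{align*}
o_\iota&=o_\iota^+-o_\iota^-,\qquad\text{where } o_\iota^\pm=\min\big\{1,\big\|\clip{X+D_\iota^\pm-D_\iota-1}\big\|\big\},\\
G_\iota(o)&=\clip{-o}\,D_\iota^-+\big(1-\clip{-o}-\clip{o}\big)D_\iota+\clip{o}\,D_\iota^+.
\end{align*}
If decoder $\iota$ returns $t$, then $G_\iota(o)\approx\Gamma(t+o)$ for $|o|\le1$. Next set
\begin{align*}
\Delta&=\min_\iota\clip{r_\iota+\|X-G_\iota(o_\iota)\|},&\sigma&=\tfrac1{10}-\tfrac15\clip{\Delta/\theta-1},\\
Y&=\clip{\textstyle\sum_\iota w_\iota G_\iota(o_\iota+\sigma)},&\lambda&=\clip{3-\Delta/\theta}.
\end{align*}
The number $\Delta$ estimates the distance from $X$ to the path. We have $\sigma=0.1$ when $\Delta\le\theta$ and $\sigma=-0.1$ when $\Delta\ge2\theta$. Likewise, $\lambda=1$ when $\Delta\le2\theta$ and $\lambda=0$ when $\Delta\ge3\theta$.

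All these quantities arise from $X$, the tables $U_\iota$, and the decoder outputs by a bounded number of layers of realizable maps. The signed numbers $o_\iota$ and $\sigma$ need not be stored, since they enter only through clipped affine forms. A tuple $\approx v_0$ is obtained from Lemma~\ref{lem:simulation} with zero input and a program that outputs $u_0$. We can therefore close the system with equations that enforce
\begin{equation}\label{eq:feedback}
X\approx\lambda Y+(1-\lambda)v_0,\qquad f_1\approx\clip{\textstyle\sum_\iota w_\iota A_\iota}.
\end{equation}
In words, a point on the path moves forward, a point slightly off the path moves backward, and every other point is sent to the start. Below, the symbols $r_\iota,\mu_\iota,w_\iota,o_\iota,\Delta,\sigma,\lambda,Y$ denote the exact values of their formulas at the given $\eta$-solution.

\subsection{Analysis of the Table System}

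We first describe the feedback near the path.

\begin{lemma}\label{lem:near}
Consider an $\eta$-solution with $\xi:=\|X-\Gamma(\tau)\|\le4\theta$ for some $\tau\in[0,t_*]$. Then:
\begin{enumerate}[(i)]
\item the weights sum to one, and each decoder of positive weight returns an integer within $0.56$ of $\tau$;
\item $\Delta\le5\xi+K\eta$;
\item $Y\approx\Gamma(\tau')$ for some real $\tau'$ with $|\tau'-\tau-\sigma|\le9\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three slots of $\Gamma(\tau)$ have masses $b$, $1-b$, and $0$ for some $b\in[0,1]$, and each $\mu_\iota$ is within $4\theta$ of the corresponding mass. The smallest $\mu_\iota$ thus receives weight zero. The other two weights have the form $\clip{\frac12+y}$ and $\clip{\frac12-y}$, and so sum to one. If $w_\iota>0$, then $\mu_\iota>\mu_{\iota'}-0.1$ for all $\iota'$, so slot $\iota$ of $\Gamma(\tau)$ has mass at least $0.45-4\theta$. It therefore holds a vertex $v_t$ with $|\tau-t|\le0.56$, and (D2) gives (i).

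Fix such a slot. Consecutive vertices occupy different slots, and so do $v_{t-1}$ and $v_{t+1}$. Hence the formula for $o_\iota$, evaluated at $\Gamma(\tau)$ and the exact vertices, equals $\tau-t$. This is also true at an end of the path, where the missing neighbor equals $v_t$ and contributes zero. Clipping is $1$-Lipschitz, so
\[
|t+o_\iota-\tau|\le2\xi+K\eta\le9\theta.
\]
By \eqref{eq:bilip}, $\|X-G_\iota(o_\iota)\|\le5\xi+K\eta$. Since $r_\iota\approx0$, this proves (ii).

Also $G_\iota(o_\iota+\sigma)\approx\Gamma(\tau_\iota)$, where $\tau_\iota=t+o_\iota+\sigma$ is within $9\theta$ of $\tau+\sigma$. This proves (iii) if only one weight is positive. If two are positive, the fractional part of $\tau$ lies in $[0.44,0.56]$. Both numbers $\tau_\iota$ then lie between the same consecutive integers, where $\Gamma$ is affine, and we take $\tau'=\sum_\iota w_\iota\tau_\iota$.
\end{proof}

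\begin{theorem}\label{thm:tables}
Given $\w$, one can construct in polynomial time a table system and a number $\eta=1/\poly(|\w|)$ such that every $\eta$-solution satisfies
\[
\|X-v_{t_*}\|\le\theta\qquad\text{and}\qquad\big\|f_1-\one\{\mathsf M\text{ accepts }\w\}\big\|\le\theta.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:near}(ii) has the following consequence:
\begin{equation}\label{eq:onpath}
\text{if $X\approx\Gamma(\tau)$ for some real $\tau$, then $\Delta<\theta$, so $\lambda=1$ and $\sigma=0.1$.}
\end{equation}

\emph{Step 1: $X$ is near the path.} If $\Delta\ge3\theta$, then $\lambda=0$ and \eqref{eq:feedback} gives $X\approx\Gamma(0)$, contradicting \eqref{eq:onpath}. Hence $r_\iota+\|X-G_\iota(o_\iota)\|<3\theta$ for some $\iota$. By (D1), $\|X-\Gamma(\tau)\|\le4\theta$ for some $\tau\in[0,t_*]$. With $\tau'$ from Lemma~\ref{lem:near}(iii),
\begin{equation}\label{eq:fixed}
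X\approx\lambda\Gamma(\tau')+(1-\lambda)v_0,\qquad\big\|\Gamma(\tau)-\lambda\Gamma(\tau')-(1-\lambda)v_0\big\|\le5\theta.
\end{equation}

\emph{Step 2: $\lambda=1$.} Suppose that $\lambda<1$. Then $\sigma=-0.1$, so $\tau'\le\tau-0.09$. If $\tau'\le1$, the point $\lambda\Gamma(\tau')+(1-\lambda)v_0$ lies on the first segment of the path, contradicting \eqref{eq:onpath}. If $\tau'>1$, then $v_0$ occurs in neither $\Gamma(\tau)$ nor $\Gamma(\tau')$. Now \eqref{eq:independent} and \eqref{eq:fixed} give $1-\lambda\le6\theta$, and hence $\|\Gamma(\tau)-\Gamma(\tau')\|\le17\theta$. This contradicts \eqref{eq:bilip}.

\emph{Step 3: $X$ is at the end.} We now have $X\approx\Gamma(\tau')$. By \eqref{eq:onpath}, $\sigma=0.1$ and thus $\tau'\ge\tau+0.09$. Since $\|\Gamma(\tau)-\Gamma(\tau')\|\le5\theta$, \eqref{eq:bilip} forces $\tau'>t_*$. Therefore $X\approx v_{t_*}$. By Lemma~\ref{lem:near}(i) with $\tau=t_*$, every decoder of positive weight returns $t_*$, so $f_1\approx\Acc(u_{t_*})$.
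\end{proof}

\section{Hardness of Strategic Job Scheduling}\label{sec:game}

In this section, we turn an arbitrary table system into a two-user scheduling game. The address $z$ is stored in machines that only user 1 can use, and the state of a shared machine selects an equation. Stage costs leave one user almost indifferent between two machines, and a small effect on the transitions breaks the tie according to that equation. Through congestion, the choice becomes part of the other user's cost, and can then be read by further equations.

Fix a table system and $\eta\le0.1$. From now on, $K$ is polynomial in the size of the system and $1/\eta$, and may depend on $\gamma$. The game has one more rational parameter $\zeta\in(0,1/K]$, on which $K$ does not depend.

\subsection{Construction of the Game}

The machines are a shared \emph{hub} $\star$ and private machines $0,1,\dots,k$. User 1 chooses from $\{\star,1,\dots,k\}$, and user 2 chooses from $\{\star,0\}$. We first give costs and load-independent \emph{nominal} kernels, and then perturb the kernels.

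\paragraph{Private machines.} Machine $0$ has one state and costs $4/5$. Machine $j\in[k]$ has a start state $\bot$ and states $(z_j,y_j)\in\F_p\times\{0,1,2\}$, where $y_j$ is its \emph{mode}. Its nominal kernel keeps $z_j$, or draws it uniformly when leaving $\bot$. It also draws a fresh mode, in which $1$ and $2$ each have probability $1/(4k)$. Define the levels
\[
\kappa_{j,y}=\frac14+\frac{2j+y-2}{8k}\in\Big(\frac14,\frac12\Big],\qquad j\in[k],\ y\in\{1,2\}.
\]
Let $\Lambda=\min\{\kappa_{j,y_j}:y_j\ne0\}$, with $\Lambda=\infty$ if all modes are zero. For fresh modes, put
\[
\chi_0=\mathbb P(\Lambda=\infty)=\Big(1-\frac1{2k}\Big)^k\ge\frac12,\qquad\omega=\frac{\gamma\zeta^2\chi_0}5.
\]
At every load, machine $j$ costs $1$ in state $\bot$ and in mode $0$, $\kappa_{j,1}$ in mode $1$, and $\kappa_{j,2}+\omega z_j/p$ in mode $2$.

\paragraph{The hub.} Let $M=8/\eta$ and $\rho_u=(u-\frac12)/M$ for $u\in[M]$. The hub has a start state $\bot$, a rest state $\circ$, and \emph{nodes} $(i,\ell,u)\in\{1,2\}\times[L]\times[M]$. User $i$ is the \emph{owner} of node $(i,\ell,u)$. Let $\mathbf b_{i,\ell}$ be the uniform distribution on $\{(i,\ell,u):u\in[M]\}$, and let $\mathbf b_\circ$ be the point mass at $\circ$.

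Write equation $\ell$ as $f_\ell=\clip{F_\ell(f)}$, where $F_\ell(f)=b_\ell+\sum_{\ell'}c_{\ell\ell'}f_{\ell'}+E_\ell(f)$. The following table specifies this form, and assigns to the equation a level $\kappa_\ell$ and a successor law $\mathbf n_\ell$.
\[
\begin{array}{c|cccc}
\text{type}&b_\ell+\sum c_{\ell\ell'}f_{\ell'}&E_\ell(f)(z)&\kappa_\ell&\mathbf n_\ell\\ \hline
\text{(A)}&\text{as given}&0&\kappa_{1,1}&\mathbf b_\circ\\
\text{(B)}&0&z_j/p&\kappa_{j,2}&\mathbf b_\circ\\
\text{(C)}&f_{\ell'}&f_{\ell'}(z+\mathbf e_j)-f_{\ell'}(z)&\kappa_{j,1}&\mathbf b_{2,\ell'}
\end{array}
\]
The nominal kernel of the hub moves from $(1,\ell,u)$ according to $\mathbf n_\ell$, and from $(2,\ell,u)$ and $\circ$ to $\circ$. From $\bot$ it moves to a uniformly random state other than $\bot$. Let $\chi_\ell=\mathbb P(\Lambda=\kappa_\ell)\ge1/(8k)$ and
\[
B_0=\E\min\{\Lambda,\tfrac35\},\qquad B_\ell=\kappa_\ell-\tfrac15\mathbb P(\Lambda\le\kappa_\ell)+\gamma\,\tfrac{3+\chi_0}5\,\one\{\ell\text{ has type (C)}\}.
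\]
These constants are computable in polynomial time, since $\mathbb P(\Lambda=\kappa_{j,y})=\frac1{4k}(1-\frac1{2k})^{j-1}$. Each hub state $r$ has the following costs, and a signed measure $\mathsf T_r$ of total mass zero.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
r&\text{cost at load}\le1&\text{cost at load }2&\mathsf T_r\\ \hline
(1,\ell,u)&\kappa_\ell-\frac15&\kappa_\ell+\omega\big(\rho_u-b_\ell+\frac{5B_0}{\chi_0}\sum_{\ell'}c_{\ell\ell'}\big)&\sum_{\ell'}c_{\ell\ell'}(\mathbf b_\circ-\mathbf b_{2,\ell'})\\
(2,\ell,u)&\frac35&\frac45+\omega\big(\rho_u+\frac{5B_\ell}{\chi_\ell}\big)&\frac{\chi_0}{\chi_\ell}(\mathbf b_\circ-\mathbf b_{1,\ell})\\
\bot&\frac35&\frac45+\omega\big(\frac12+\frac{5B_1}{\chi_1}\big)&\frac{\chi_0}{\chi_1}(\mathbf b_\circ-\mathbf b_{1,1})\\
\circ&0&0&0
\end{array}
\]

\paragraph{The actual kernels.} The \emph{base} kernel of a machine is $(1-\zeta)$ times its nominal kernel plus $\zeta$ times the uniform law on its states. The actual kernel equals the base kernel, with two exceptions.
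\begin{itemize}
\item If the hub is in state $r$ with load $2$, we add $\zeta^2\mathsf T_r$.
\item If machine $j$ is in state $(z_j,1)$ with positive load, we add $\zeta^2\mathsf S_j$. Here $\mathsf S_j$ is its nominal law from $(z_j+1,1)$ minus its nominal law from $(z_j,1)$.
\end{itemize}
In the initial state $s^0$, the hub and the machines $j\in[k]$ are at $\bot$. For $\zeta\le1/K$, the costs lie in $[0,1]$ and are nondecreasing in the load, and every local transition probability is at least $\zeta/K$. Thus we have a scheduling game with
\begin{equation}\label{eq:parameters}
N\le K,\qquad\zeta^2\le\delta\le K\zeta^2,\qquad H_{\rm loc}\le K/\zeta.
\end{equation}

\subsection{Analysis of Approximate Equilibria}

Let $\pi$ be a stationary $\epsilon$-NE, and put $R=R_1+R_2$. Write $s=(r,z,y)$ for a state in which no machine is at $\bot$. Let $\nu$ be the nominal law of $S^1$. Under $\nu$, the components are independent, $r$ and $z$ are uniform, and $y$ is fresh. Every joint action at $s^0$ has next-state law at least $(1-\zeta)^{k+1}\nu\ge\nu/2$. Lemma~\ref{lem:regret}(ii) gives
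\begin{equation}\label{eq:smallregret}
R(s^0)\le2\epsilon,\qquad\E_\nu R\le4\epsilon/\gamma.
\end{equation}
We write $\simeq$ when the mean absolute difference of two quantities under $\nu$ is at most $K(\zeta+\epsilon/\zeta^2)$.

A state is \emph{critical} if $r=(1,\ell,u)$ and $\Lambda=\kappa_\ell$, or if $r=(2,\ell,u)$ and $\Lambda=\infty$. Conditioning $\nu$ on a node and on criticality leaves $z$ uniform, and increases nonnegative means by a factor of at most $K$. We may therefore use $\simeq$ under this conditioning as well. Define the tables
\begin{equation}\label{eq:g}
g_{i,\ell}(z)=\frac1M\sum_{u=1}^M\E_y\big[\pi_i\big(\star\mid(i,\ell,u),z,y\big)\ \big|\ \text{the state is critical}\big].
\end{equation}
Let $W_i(r,z)=\E_yV_i^\pi(r,z,y)$, extended linearly to signed measures in its first argument. The first lemma shows that each user's value reveals the other user's tables.

\begin{lemma}\label{lem:values}
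We have $W_i(\circ,z)\simeq0$ and
\[
W_1(\mathbf b_{2,\ell},z)\simeq B_0+\tfrac{\chi_0}5\,g_{2,\ell}(z),\qquad W_2(\mathbf b_{1,\ell},z)\simeq B_\ell+\tfrac{\chi_\ell}5\,g_{1,\ell}(z).
\]
\end{lemma}

\begin{proof}
If the terms containing $\omega$ are dropped, the stage games are solved as follows.
\begin{itemize}
\item At $\circ$, the hub is dominant for both users.
\item At $(1,\ell,u)$, the hub is dominant for user 2. Given this, user 1 prefers its cheapest private machine if $\Lambda<\kappa_\ell$, and the hub if $\Lambda>\kappa_\ell$. These two choices tie if $\Lambda=\kappa_\ell$.
\item At $(2,\ell,u)$ with $\Lambda<\infty$, the cheapest private machine is dominant for user 1, and user 2 then prefers the hub. If $\Lambda=\infty$, and also at $s^0$, the hub is dominant for user 1, and the two choices of user 2 tie.
\end{itemize}
Every strict comparison here has margin at least $1/(10k)$. By Lemma~\ref{lem:regret}(iii), the dropped terms and the continuation values change a comparison by at most $K\zeta^2$. Lemma~\ref{lem:regret}(iv) then shows that a dominant action is played except with probability $KR(s)$. If this exceptional probability is below $1/(100k)$, the same argument applies to the other user. Otherwise $R(s)\ge1/K$. In both cases,
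\begin{equation}\label{eq:follow}
\text{play at $s$ follows the list above, except with probability at most $KR(s)$.}
\end{equation}

By \eqref{eq:smallregret} and \eqref{eq:follow}, we can read off the stage costs, averaged over $u$ and $y$, up to $\simeq$. At $\circ$, both vanish. At the nodes $(2,\ell,\cdot)$, user 1 pays $B_0+\chi_0g_{2,\ell}(z)/5$, and user 2 pays $(3+\chi_0)/5$ however it breaks its ties. At the nodes $(1,\ell,\cdot)$, user 2 pays $\kappa_\ell-\frac15\mathbb P(\Lambda\le\kappa_\ell)+\chi_\ell g_{1,\ell}(z)/5$.

The actual and nominal transition laws are within $K\zeta$ in total variation, so the corresponding values of $\pi$ differ by at most $K\zeta$. Under the nominal kernels, $z$ stays fixed, the modes are fresh, and the hub is absorbed at $\circ$. Absorption takes one step, except from a node $(1,\ell,u)$ of type (C), which first visits a node owned by user 2. Summing the discounted stage costs proves the lemma.
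\end{proof}

At a critical state or at $s^0$, let $i$ be the user who faces a tie and let $a$ be its tied private machine. Put $\Theta(s)=[\bar Q_i(s,a)-\bar Q_i(s,\star)]/\omega$, so that $\Theta>0$ favors the hub.

\begin{lemma}\label{lem:incentives}
Let $g_2=(g_{2,\ell})_{\ell\in[L]}$. On critical states,
\[
\Theta\big((1,\ell,u),z,y\big)\simeq F_\ell(g_2)(z)-\rho_u,\qquad\Theta\big((2,\ell,u),z,y\big)\simeq g_{1,\ell}(z)-\rho_u.
\]
Moreover, $\Theta(s^0)\simeq\|g_{1,1}\|-\frac12$.
\end{lemma}

\begin{proof}
By \eqref{eq:follow}, we may assume that the other user chooses the hub. This changes $\Theta$ by at most $KR(s)/\zeta^2\simeq0$.

Consider a node $r=(1,\ell,u)$ with tied machine $j$. Let $\mathsf H$, $\mathsf J$, and $\mathsf O$ be the next-state laws of the hub, of machine $j$, and of the remaining machines under their base kernels. Set $\mathsf S_j=0$ in mode $2$. The next-state law after choosing $j$, minus the one after choosing $\star$, is exactly
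\[
\zeta^2\,(\mathsf H\otimes\mathsf S_j-\mathsf T_r\otimes\mathsf J)\otimes\mathsf O.
\]
Replacing base kernels by nominal ones changes this by at most $K\zeta^3$ in total variation. Since $\gamma\zeta^2/\omega=5/\chi_0$, the continuation values contribute to $\Theta$, up to $\simeq$,
\[
\frac5{\chi_0}\Big(\one\{y_j=1\}\big[W_1(\mathbf n_\ell,z+\mathbf e_j)-W_1(\mathbf n_\ell,z)\big]-W_1(\mathsf T_r,z)\Big).
\]
By Lemma~\ref{lem:values}, the first term is $\simeq E_\ell(g_2)(z)$ for type (C) and $\simeq0$ otherwise. The second term is $\simeq\sum_{\ell'}c_{\ell\ell'}(g_{2,\ell'}(z)+5B_0/\chi_0)$. The stage costs contribute
\[
\one\{y_j=2\}\frac{z_j}p-\rho_u+b_\ell-\frac{5B_0}{\chi_0}\sum_{\ell'}c_{\ell\ell'},
\]
and $y_j=2$ exactly for type (B). Adding these contributions gives the first claim.

At $r=(2,\ell,u)$, only the kernel of the hub is affected. The continuation values contribute $-\frac5{\chi_0}W_2(\mathsf T_r,z)\simeq g_{1,\ell}(z)+5B_\ell/\chi_\ell$, and the stage costs contribute $-\rho_u-5B_\ell/\chi_\ell$. The calculation at $s^0$ is the same with $\ell=1$ and threshold $\frac12$, except that the next address is uniformly random.
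\end{proof}

\begin{lemma}\label{lem:decode}
For a suitable $K$, if $\zeta\le1/K$ and $\epsilon\le\zeta^2/K$, then $g_2$ is an $\eta$-solution of the table system. If in addition $\|g_{2,1}-b\|\le0.1$ for a constant $b\in\{0,1\}$, then $|\pi_2(\star\mid s^0)-b|\le0.1$.
\end{lemma}

\begin{proof}
Fix $i$ and $\ell$. Let $J=F_\ell(g_2)$ if $i=1$ and $J=g_{1,\ell}$ if $i=2$. At a critical state of node $(i,\ell,u)$, write $\Theta(s)=J(z)-\rho_u+\mathrm{err}(s)$, so that $\mathrm{err}\simeq0$ by Lemma~\ref{lem:incentives}.

Suppose that $|J(z)-\rho_u|\ge1/(2M)$. If $|\mathrm{err}(s)|\le1/(4M)$, then $\Theta(s)$ has the sign of $J(z)-\rho_u$ and magnitude at least $1/(4M)$. By Lemma~\ref{lem:regret}(iv), the worse of the two tied machines then has probability at most $4MR(s)/\omega$. Using \eqref{eq:follow} for the other machines, we get
\[
\big|\pi_i(\star\mid s)-\one\{J(z)>\rho_u\}\big|\le4M|\mathrm{err}(s)|+KR(s)/\zeta^2,
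\]
and this is trivially true when $|\mathrm{err}(s)|>1/(4M)$. For each $z$, at most one $u$ has $|J(z)-\rho_u|<1/(2M)$. Also, $\frac1M\sum_u\one\{J(z)>\rho_u\}$ is within $1/M$ of $\clip{J(z)}$. Averaging gives
\[
\|g_{i,\ell}-\clip{J}\|\le2/M+K(\zeta+\epsilon/\zeta^2)\le\eta/2
\]
once $\zeta$ and $\epsilon/\zeta^2$ are below a suitable inverse polynomial. Thus $\|g_{1,\ell}-\clip{F_\ell(g_2)}\|\le\eta/2$ and $\|g_{2,\ell}-g_{1,\ell}\|\le\eta/2$, which proves the first claim.

Under the additional hypothesis, $\|g_{1,1}-b\|\le0.15$. Hence $|\Theta(s^0)|\ge1/4$, and its sign is that of $b-\frac12$. The worse action of user 2 has probability at most $4R(s^0)/\omega\le0.1$.
\end{proof}

\subsection{The Main Theorem and Its Consequences}

Combining the two constructions gives our main result.

\begin{theorem}\label{thm:main}
Fix a rational $\gamma\in(0,1)$ and a language $\mathcal L\in\EXP$. There are a polynomial $K=K(|\w|)$ and a polynomial-time algorithm that, given a string $\w$ and a rational $\zeta\in(0,1/K]$, outputs a two-user scheduling game with discount factor $\gamma$ and an initial state $s^0$ such that:
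\begin{enumerate}[(i)]
\item the users share exactly one machine $\star$, all transition probabilities are positive, and \eqref{eq:parameters} holds;
\item every stationary profile with $\Gap(\pi;s^0)\le\delta/K$ satisfies
\[
\pi_2(\star\mid s^0)\ge0.9\ \text{ if }\w\in\mathcal L,\qquad\pi_2(\star\mid s^0)\le0.1\ \text{ if }\w\notin\mathcal L.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:tables} to a machine that decides $\mathcal L$, and build the game of this section from the resulting system. Let $K_0$ be a polynomial in $|\w|$ that works in \eqref{eq:parameters} and Lemma~\ref{lem:decode}, and set $K=K_0^2$. Then $\delta/K\le\zeta^2/K_0$, so $g_2$ is an $\eta$-solution. Theorem~\ref{thm:tables} gives $\|g_{2,1}-\one\{\w\in\mathcal L\}\|\le\theta$, and the second part of Lemma~\ref{lem:decode} completes the proof.
\end{proof}

In the next two statements, ``polynomial'' means polynomial in the bit length of the game, $1/\delta$, and $H_{\rm loc}$.

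\begin{corollary}\label{cor:main}
Fix a rational $\gamma\in(0,1)$, $\beta>0$, and $c\ge0$, and let $\epsilon_*=N^c\delta^{1+\beta}$. For two-user scheduling games with discount factor $\gamma$:
\begin{enumerate}[(i)]
\item It is $\EXP$-hard to output the action probabilities at $s^0$ of some stationary $\epsilon_*$-NE. In particular, no deterministic polynomial-time algorithm does so.
\item If every such game has a stationary $\epsilon_*$-NE whose map $s\mapsto\pi(\cdot\mid s)$ is computed by a Boolean circuit of polynomial size, then $\EXP\subseteq\mathsf{P/poly}$.
\item Suppose that a randomized algorithm, given the game and $T$, produces stationary profiles $\pi^0,\dots,\pi^{T-1}$ whose NE regret is at most $\poly\cdot\,T^{-\beta}+\epsilon_*$ with probability at least $0.9$. If running it and sampling from any $\pi^t(\cdot\mid s)$ take time $\poly\cdot\,T^{O(1)}$, then $\EXP=\mathsf{BPP}$.
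\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal L\in\EXP$. By \eqref{eq:parameters}, we can choose $\zeta=1/\poly(|\w|)$ so that $N^c\delta^\beta\le1/(20K)$. Then $\epsilon_*\le\delta/(20K)$, while the bit length, $1/\delta$, and $H_{\rm loc}$ are polynomial in $|\w|$.

(i) By Theorem~\ref{thm:main}, the output decides whether $\w\in\mathcal L$. The time hierarchy theorem \cite{hs} gives $\mathsf P\ne\EXP$.

(ii) Use the same construction and choice of $\zeta$ for a machine that, on input $1^m$, writes the truth table of $\mathcal L\cap\{0,1\}^m$ in its first $2^m$ cells. Only $y=0$ is critical at the nodes of user 2. By \eqref{eq:g}, a small circuit for $\pi$ therefore gives a small circuit for the $\eta$-solution $g_2$, and in particular for its tables $X$. Let $\widetilde u(x,h)$ be a value $a$ that maximizes $\sum_\iota X_{\iota,a}(x,h)$. Since $\|X-v_{t_*}\|\le\theta$, we have $\widetilde u(x,h)=\widehat u_{t_*}(x)$ outside a fraction $\theta$ of the addresses. For \emph{every} $x$ and independent uniform $h,h'$, \eqref{eq:line} gives
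\[
\mathbb P\Big(\widehat u_{t_*}(x)=\sum_{i=1}^{2d+1}a_i\,\widetilde u(x+ih,h')\Big)\ge1-p\theta.
\]
Taking a majority of $O(d)$ trials and fixing the random bits gives a circuit of size $\poly(m)$ that computes $u_{t_*}$ on all of $\{0,1\}^d$. The last row of this diagram contains the truth table.

(iii) Choose a polynomial $T$ for which the regret bound is at most $\delta/(10K)$. With probability at least $0.9$, nine tenths of the profiles then have gap at most $\delta/K$. Pick $t$ uniformly, sample from $\pi_2^t(\cdot\mid s^0)$, and accept if the result is $\star$. This is correct with probability at least $0.9^3>2/3$.
\end{proof}

Part (iii) covers online learners, whether decentralized or not, because a trajectory can be simulated from the description of the game. The floor also persists when one can afford to list the states.

\begin{corollary}\label{cor:tabular}
Computing a stationary $\epsilon_*$-NE is $\PPAD$-hard for two users and three machines, on instances in which $|\mathcal S|$, $1/\delta$, and the reciprocals of all transition probabilities are polynomial in $N$.
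\end{corollary}

\begin{proof}
Rubinstein \cite{rub18} proved that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-NE is $\PPAD$-hard in polymatrix games of degree three with two actions per player and edge payoffs in $[0,1]$. Let $f_\ell$ be the probability of the first action of player $\ell$. The payoff advantage $J_\ell(f)\in[-3,3]$ of that action is affine in $f$. Consider the equations $f_\ell=\clip{f_\ell+J_\ell(f)}$, with $k=1$ and $p=2$. An $\eta$-solution satisfies them to within $2\eta$ at $z=0$. There, $J_\ell>2\eta$ forces $f_\ell\ge1-2\eta$, and $J_\ell<-2\eta$ forces $f_\ell\le2\eta$. Hence $f(0)$ is a $6\eta$-NE. Take $\eta\le\min\{0.1,\epsilon_0/6\}$, choose $\zeta$ as in the previous proof, and apply Lemma~\ref{lem:decode}.
\end{proof}

\begin{remark}
By \cite{etesami}, our games are Markov $\alpha$-potential games with a state-wise potential and $\alpha=8\gamma\delta/(1-\gamma)^2$. Both corollaries therefore hold with this $\alpha$ in place of $\delta$. The games in Corollary~\ref{cor:tabular} also satisfy the coverage assumption of \cite{etesami}, with $H_{\rm cov}=1$ and polynomial $1/p_{\min}$. So an error floor is unavoidable in that setting too, unless $\PPAD$ is tractable.
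\end{remark}

\section{Decentralized Learning at the Threshold}\label{sec:upper}

In this section, we show that accuracy of order $\delta$ is attainable in every IMCG. By Lemma~\ref{lem:regret}, it is enough to play a stage equilibrium at every state. Most states are never seen twice, so the players must agree on a rule for selecting this equilibrium. They do so by signaling through congestion, a device familiar from multiplayer bandits \cite{bp}.

Let $n\ge2$. Each player knows its index and its own action set, as well as $n$, $N$, $T$, and the local state spaces. It observes the global state and the exact cost of each resource that it uses. For scheduling games, these observations are the realized-cost feedback of \cite{etesami}. For $q>1$, they are more informative.

\subsection{A Decentralized Algorithm}

Let $\mathcal F_e$ be the set of players who have both an action containing $e$ and an action avoiding it. In a \emph{probe} $(e,x,I)$, the members of $\mathcal F_e\cap I$ use $e$ and the other members of $\mathcal F_e$ avoid it. The probe ends after the first step in which $S_e^t=x$. The cost of $e$ in that step is the \emph{reading}. A player needs to know only whether it belongs to $I$, and the public state tells everyone when the probe ends. The algorithm has three phases, with a schedule of probes fixed in advance.

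\begin{enumerate}
\item \textbf{Calibration.} For all $e$, $x$, $i\ne j$, and $0\le m\le n$, run the probes $(e,x,I)$ and $(e,x,I\cup\{j\})$, where $I=([m]\setminus\{j\})\cup\{i\}$. If $i\in\mathcal F_e$, then $i$ stores both readings. We say that $i$ \emph{hears} $j$ if they differ for some $(e,x,m)$.

\item \textbf{Exchange.} Player $j$ sends a bit to $i$ by repeating these probes and joining $I$ exactly when the bit is one. If $i$ hears $j$, it recovers the bit. The \emph{record} of a player consists of its index, its action set, and its calibration readings rounded down to multiples of $1/(NT)$. In each of $n$ rounds, every player sends all the records it holds to every other player, padded to a fixed length.

\item \textbf{Play.} At state $s$, each player forms the congestion game described by the records it holds. Starting from the lexicographically first profile, it applies the first available improvement of size greater than $1/T$ until none remains. It plays its own component of the resulting profile.
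\end{enumerate}

\subsection{Analysis of the Decentralized Algorithm}

\begin{theorem}\label{thm:upper}
The algorithm uses $\poly(N,T)$ operations per step. For every IMCG and $\rho\in(0,1)$, with probability at least $1-\rho$ the profiles it plays satisfy
\[
\frac1T\sum_{t=0}^{T-1}\max_{s\in\mathcal S}\Gap(\pi^t;s)\le\frac{2q\gamma\delta}{(1-\gamma)^2}+\frac{\poly(N)\,H_{\rm loc}\log^2(2T/\rho)}{(1-\gamma)T}.
\]
\end{theorem}

\begin{proof}
Players outside $\mathcal F_e$ put a fixed load on $e$. Write $\widetilde c_e(x,m)$ for the cost of $e$ when $m$ members of $\mathcal F_e$ use it. Call $e$ \emph{active} if $\widetilde c_e(x,\cdot)$ is nonconstant on $\{1,\dots,|\mathcal F_e|\}$ for some $x$. For $i,j\in\mathcal F_e$, the size of $I\cap\mathcal F_e$ takes every value from $1$ to $|\mathcal F_e|-1$ during calibration. Hence $i$ hears $j$ exactly when both belong to $\mathcal F_e$ for some active $e$. This relation is symmetric. After the exchange, each player holds exactly the records of its connected component $C$.

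Consider a resource $e$ with $\mathcal F_e\cap C\ne\emptyset$. If $e$ is active, then $\mathcal F_e\subseteq C$. Otherwise, its cost to a member of $\mathcal F_e$ does not depend on the load. In either case, this cost is a function of $s_e$ and of the number of users of $e$ in $\mathcal F_e\cap C$. The records contain every value of this function to within $1/(NT)$. Resources that belong to all actions of a player do not affect its comparisons. After deleting them from its actions, the records define a congestion game on $C$ that reproduces every unilateral cost difference to within $2/T$.

The Rosenthal potential \cite{rosenthal} of this game lies in $[0,N^2]$, so the third phase makes at most $N^2T$ improvements per step. All members of $C$ compute the same profile. The joint action is therefore a $3/T$-equilibrium of the stage game at every state. By Lemma~\ref{lem:regret}(i,iii), the gap in the third phase is at most $3/((1-\gamma)T)+2q\gamma\delta/(1-\gamma)^2$.

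The first two phases use $\poly(N)\log(2T)$ probes. By Markov's inequality, a probe reaches its target within any $\lceil2H_{\rm loc}\rceil$ further steps with conditional probability at least $1/2$. At most $T$ probes start before time $T$, so with probability at least $1-\rho$ each of them lasts $O(H_{\rm loc}\log(2T/\rho))$ steps. Bounding the gap in these steps by $1/(1-\gamma)$ completes the proof.
\end{proof}

\begin{remark}
The floor in Theorem~\ref{thm:upper} has no factor $n$. For fixed $q$ and $\gamma$, it therefore vanishes in the large-population scaling $\delta=\Theta(1/n)$, in which the potential error $4nq\gamma\delta/(1-\gamma)^2$ stays constant. The algorithm serves to locate the threshold. It relies on noiseless costs and deliberate signaling, and we make no claim about gradient dynamics.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Stationary equilibria of Markov congestion games can be learned in polynomial time to accuracy $O(\delta)$, while accuracy $\delta^{1+\beta}$ is $\EXP$-hard. The lower bound needs only two users, one shared machine, one initial state, and an arbitrary fixed discount factor. Unless $\EXP\subseteq\mathsf{P/poly}$, it also limits what a policy of polynomial size can express, regardless of how that policy is trained.

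Our $\EXP$-hardness proof works at accuracy $\delta/\poly(N)$, and we do not know whether it extends to a small constant multiple of $\delta$. It is also a worst-case result. Identical users, dynamics that are monotone in the load, and time-dependent policies all fall outside the construction, and are natural places to look for efficient algorithms without a floor.

\appendix

\section{Omitted Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:regret}}

For $\pi'=(\pi_i',\pi_{-i})$, the performance-difference identity \cite{kl} reads
\[
V_i^\pi(s)-V_i^{\pi'}(s)=\E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\big(V_i^\pi(S^t)-\bar Q_i(S^t,A_i^t)\big)\,\Big|\,S^0=s\Big].
\]
The $t$th summand is at most $\gamma^tR_i(S^t)$, which gives (i). Equality holds when $\pi_i'$ minimizes $\bar Q_i$ at every state, and keeping the terms $t=0,1$ gives (ii). A unilateral change of action alters at most $2q$ loads, each by one. It thus moves the product transition law by at most $2q\delta$ in total variation. Since values lie in $[0,1/(1-\gamma)]$, this gives (iii). Finally, $R_i(s)=\sum_a\pi_i(a\mid s)[\bar Q_i(s,a)-\min_{a''}\bar Q_i(s,a'')]$ is a sum of nonnegative terms, which gives (iv).\qed

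\subsection{Proof of Lemma~\ref{lem:toolbox}}

The Lipschitz bounds are immediate, with constant $p$ in (e). We describe the blocks.

(a) Let $y=b+\sum_\ell c_\ell f_\ell$, and let $B$ be a polynomial bound on $|y|$ and on the breakpoints. On $[-B,B]$, the function $\phi$ is a constant plus a linear combination of functions $\max\{y-y_0,0\}=2B\clip{(y-y_0)/(2B)}$ with $y_0\in[-B,B]$. There are polynomially many terms, with polynomially bounded coefficients. Two layers of type (A) equations therefore suffice.

(b) We have $\min\{f,g\}=\clip{f-\clip{f-g}}$ and $\max\{f,g\}=\clip{g+\clip{f-g}}$. For products, use
\[
fg=2\Big(\frac{f+g}2\Big)^2-\frac{f^2}2-\frac{g^2}2,\qquad y^2=2\int_0^1\clip{y-t}\,dt\quad(0\le y\le1).
\]
Replace the integral by a Riemann sum with $1/\eta$ terms. Its coefficients sum to $2$, so the discretization error and the equation errors are together $O(\eta)$.

(c) A translate $f(z+b\mathbf e_j)$ takes at most $p$ equations of type (C). The indicator $\one\{z_i=b\}$ is obtained from (a) and an equation of type (B). One shear is then given by
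\[
f(z+az_i\mathbf e_j)=\sum_{b\in\F_p}\clip{f(z+ab\mathbf e_j)+\one\{z_i=b\}-1}.
\]
Shears preserve the norm, so the errors of successive shears only add.

(d) The average over $z_j$ is $\frac1p\sum_bf(z+b\mathbf e_j)$. It does not increase the norm, so the errors for successive coordinates again add.

(e) The restriction equals $p$ times the average over $z_j$ of $\clip{f+\one\{z_j=a\}-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:cor}}

Let $\bar U(x)=\E_hU(x,h)$. On $[0,p^3]$, let $\psi_1$ and $\psi_2$ be the linear interpolations of the functions $j\mapsto(j\bmod p)/p$ and $j\mapsto\one\{p\nmid j\}$ on the integers. Both are $1$-Lipschitz. The map $(x,h)\mapsto(x+ih,h)$ is a composition of $d$ shears, so the maps below are realizable by Lemma~\ref{lem:toolbox}.

(i) Let $\psi_3$ be a continuous piecewise linear staircase that equals $a/p$ within distance $1/(4p)$ of $a/p$, for each $a\in\{0,\dots,p-1\}$. Set
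\[
\Cor(U)(x,h)=\psi_3\Big(\E_{h'}\,\psi_1\Big(\sum_{i=1}^{2d+1}a_i\,p\,\bar U(x+ih')\Big)\Big).
\]
For every fixed $x$, each point $x+ih'$ is uniform. By \eqref{eq:line}, the argument of $\psi_3$ differs from $P(x)/p$ by at most $(2d+1)p^2\|\bar U-\enc P\|\le p^3\xi_0=1/(4p)$. Hence $\Cor(U)=\enc P$.

(ii) Let $\Rej(U)$ be the minimum of $1$ and
\[
\|U-\bar U\|+\E_x\operatorname{dist}\big(p\bar U(x),\{0,\dots,p-1\}\big)+\E_{x,h}\,\psi_2\Big(\sum_{i=0}^{2d+1}a_i\,p\,\bar U(x+ih)\Big).
\]
Since $a_0\equiv-1$, \eqref{eq:line} shows that this vanishes at $\enc P$ for low-degree $P$. Suppose that $\Rej(U)\le4\theta$, and let $u(x)$ be an element of $\{0,\dots,p-1\}$ nearest to $p\bar U(x)$. Then $\|U-u/p\|\le4\theta$ and $\|p\bar U-u\|\le4\theta$. The fraction of pairs at which $u$ violates \eqref{eq:line} is
\[
\E_{x,h}\,\psi_2\Big(\sum_{i=0}^{2d+1}a_iu(x+ih)\Big)\le4\theta+(2d+2)p\cdot4\theta\le4p^2\theta<\frac1{2(2d+2)^2}.
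\]
By the Rubinfeld--Sudan theorem, $u$ agrees with a low-degree $P$ outside a fraction $8p^2\theta$ of the points. Therefore $\|U-\enc P\|\le4\theta+8p^2\theta\le\xi_0$.\qed

\section{Omitted Proofs for Section~\ref{sec:tables}}\label{app:tables}

\subsection{Proof of Lemma~\ref{lem:programs}}

Cube programs of polynomial length can perform four operations.
\begin{itemize}
\item They can make a function Boolean by $u\mapsto u^{p-1}$, which fixes Boolean functions.
\item They can apply a polynomial-size Boolean circuit pointwise to the coordinates and to earlier Boolean values.
\item They can take a conjunction or disjunction over any set of coordinates, by combining the two restrictions of one coordinate at a time.
\item They can substitute an earlier Boolean value $g$ for $x_j$, by $f\mapsto(1-g)f|_{x_j=0}+gf|_{x_j=1}$. Adding $\pm1$ to a binary counter is a composition of $d_0$ conditional bit flips, so they can shift a diagram by one row or one column.
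\end{itemize}

The initial configuration is computed from the coordinates by a circuit of polynomial size. Let $\operatorname{Next}(u)$ have this configuration in row $0$. Each cell of a later row is obtained by the transition rule of $\mathsf M$ from the at most three cells above it in $u$, and is zero if one of them is zero or is not a valid code. This is a cube program, and it sends $u_t$ to $u_{\min\{t+1,t_*\}}$.

Call a Boolean $u$ valid if row $0$ is the initial configuration and each later row is either zero or equal to the same row of $\operatorname{Next}(u)$. By induction on the rows, the valid functions are exactly $u_0,\dots,u_{t_*}$. Validity is computed by the operations above. The first program makes its input Boolean, returns the result if it is valid, and returns $u_0$ otherwise.

In $u_t$, row $t$ is the unique nonzero row that is either last or followed by a zero row, so its indicator is computable. Erasing this row, unless it is row $0$, gives the predecessor. Testing its index modulo $3$ and taking disjunctions over the rows gives $t\bmod3$. A disjunction over all cells gives $\Acc(u_t)$.\qed

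\end{document}
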